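# Conductance Approximation for Directed Submodular Hypergraphs Beyond Graph Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular splitting functions let a hyperedge charge a different penalty for each way of dividing it between two clusters. When the penalty also depends on which side is the cluster, they model directed higher-order relationships. The usual way to obtain a clustering guarantee is to replace each hyperedge by a directed graph gadget. We observe that for general directed splitting functions, gadgets can be forced to lose a factor linear in the hyperedge size $\zeta$. We then prove that conductance can nevertheless be approximated within a factor $O(\sqrt{\log n\,\log\zeta\,\log\log\zeta})$ on every submodular hypergraph with $n$ nodes. The penalties need not be symmetric, cardinality-based or polymatroidal. The algorithm solves a semidefinite program, projects the solution onto a line, and applies a flow-style improvement step. Its runtime is polynomial when the splitting functions are given as tables. The analysis rests on a comparison inequality for Lovász extensions that uses only nonnegative combinations of cuts, and therefore never pays for the reverse of a cut.

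## 1 Introduction

Hypergraph clustering involves two choices: (i) what should it cost to split a hyperedge, and (ii) how do we find a set whose total cost is small relative to its volume? Submodular splitting functions are the standard general answer to the first question [4, 9, 20, 21]. Answers to the second are much less general. Liu, Veldt, Song, Li and Gleich [10] handle symmetric cardinality-based penalties by replacing hyperedges with directed graph gadgets, which they show preserves conductance. Chen, Orecchia and Tani [4] obtain an $O(\sqrt{\log n})$-approximation for the larger class of *polymatroidal* penalties. They suggest that this class contains most of the penalties to which metric relaxations apply. For arbitrary submodular penalties, the known directed graph approximation [5], combined with directed sparsest cut [1], gives $O(\zeta^2\sqrt{\log n})$.

*We ask whether submodularity alone, with no symmetry and no graph representation, is enough to approximate conductance almost as well as in graphs.* We show that it is. The approximation factor is
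$$O\big(\sqrt{\log n\,\log\zeta\,\log\log\zeta}\big),$$
and the runtime is polynomial in the size of the tables of the splitting functions (Theorem 4.1). In particular, polynomial time suffices with value oracles when $\zeta=O(\log n)$. Some restriction of this kind is needed. With polynomially many value queries, even a single hyperedge cannot be handled within a factor $o(\sqrt{\zeta/\log\zeta})$ [19].

There are two obstacles. First, a relaxation describes each hyperedge as a mixture of cheap cuts, while rounding produces cuts that do not occur in the mixture. For a symmetric penalty, one can relate the two by adding up the cheap cuts with Gaussian coefficients. For a directed penalty, a negative coefficient on $A$ pays for the complement of $A$, which can be arbitrarily more expensive. Second, one hyperedge can contain pairs of nodes at many distance scales, and treating the scales separately pays for each of them.

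We handle the first obstacle with nonnegative heavy-tailed coefficients (Lemma B.2). For the second, we construct a smoothed Gaussian projection (§3.3). Its gradient has an unbiased estimator in which only $O(\log\log\zeta)$ scales contribute significantly (Lemma B.1).

**Summary of additional contributions.** The proof does not invoke the structure theorem of Arora, Rao and Vazirani [3], and for $\zeta=2$ it reproves the $O(\sqrt{\log n})$ bound for directed graphs. Nodes of weight zero do not count towards $n$. The result therefore also covers large hyperedges assembled from small ones (§6).

**A motivating case study with matrix rank.** The following example, a rank measure in the sense of Razborov [17], shows that better gadgets cannot give our result. Let $e=T\cup T'$ with $T=\{1,\dots,k\}$, $T'=\{1',\dots,k'\}$ and $k\ge2$. Take the real $T\times T'$ matrix with zeros on the diagonal and ones elsewhere. Let $f(A)$ be the rank of its submatrix with rows $A\cap T$ and columns $T'\setminus A$. This function is submodular. Indeed, it is the dimension spanned by the rows in $A\cap T$ and the unit vectors indexed by $A\cap T'$, minus $|A\cap T'|$. Also $f(T)=k$.

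A gadget is a capacitated directed graph on $e$ and any number of auxiliary nodes. Its penalty $g(A)$ is the minimum cut from $A$ to $e\setminus A$. Suppose $g\le f$, and decompose a maximum flow from $T$ to $T'$ into paths. No path goes from $i$ to $i'$, because $f(\{i\}\cup(T'\setminus\{i'\}))=0$. For a uniformly random $X\subseteq T$ with copy $X'\subseteq T'$, every path therefore starts in $X\cup X'$ and ends outside it with probability $1/4$. Since $f(X\cup X')\le1$, we get $g(T)\le4$. Every gadget thus loses a factor $\zeta/8$, even one designed for the single cut $T$.

## 2 Notation and Preliminaries

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with maximum hyperedge size $\zeta\ge2$. Each hyperedge has a *splitting function* $f_e:2^e\to\mathbb R_{\ge0}$, which is submodular and satisfies $f_e(\emptyset)=f_e(e)=0$. We do not assume that $f_e(A)=f_e(e\setminus A)$.

Nodes have arbitrary weights $\omega_v\ge0$, for instance degrees, scaled to sum to one. Let $V_+$ be the set of nodes of positive weight, and let $n=|V_+|\ge2$. Define
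$$\operatorname{cut}(S)=\sum_e f_e(S\cap e),\qquad \phi(S)=\frac{\operatorname{cut}(S)}{\min\{\omega(S),\omega(\bar S)\}} .$$
Let $\phi^*$ be the minimum of $\phi$ over sets with a positive denominator. Throughout,
$$L=\lceil 8\ln\zeta\rceil,\qquad \lambda=\sqrt{L\ln L},$$
and all constants hidden in $O(\cdot)$ are absolute.

**Lovász extensions.** The extension of a splitting function $f$ on $e$ is
$$\hat f(x)=\int_{\mathbb R}f(\{v:x_v>t\})\,dt .$$
It equals the maximum of $\langle y,x\rangle$ over the base polytope $\mathcal B(f)=\{y: y(A)\le f(A)\ \forall A,\ y(e)=0\}$ [12]. It is nonnegative, convex, positively homogeneous, and unchanged by adding a constant to $x$. Comparing level sets gives $\hat f(x\vee x')+\hat f(x\wedge x')\le\hat f(x)+\hat f(x')$. We write $\operatorname{TV}(x)=\sum_e\hat f_e(x)$.

**Cut measures.** A *cut measure* $\mu$ assigns a weight $\mu_A\ge0$ to every $A\subseteq e$. Put $\delta_A(u,v)=|1_A(u)-1_A(v)|$. The *distance*, *height* and *cost* of $\mu$ are
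$$d_\mu=\sum_A\mu_A\delta_A,\qquad h_\mu=\sum_A\mu_A1_A,\qquad c_\mu=\sum_A\mu_Af(A).$$
Subadditivity gives $\hat f(h_\mu)\le c_\mu$. Let $\operatorname{Lip}_\mu(x)$ be the least $t$ such that $|x_u-x_v|\le t\,d_\mu(u,v)$ for all $u,v\in e$.

The following crude bound comes from the graph approximation of [5]. We use it only for rare events and small errors.

**Lemma 2.1.** *If $\operatorname{Lip}_\mu(x)\le t$, then $\hat f(th_\mu+x)\le t\zeta^2c_\mu/2$.*

*Proof.* Let $A_{uv}$ minimize $f$ among the sets containing $u$ but not $v$. Every nonempty proper subset $S$ equals $\bigcup_{u\in S}\bigcap_{v\notin S}A_{uv}$. A nonnegative submodular function is subadditive under both unions and intersections, so $f(S)\le\sum_{u\in S,v\notin S}f(A_{uv})$. Hence
$$\hat f(x')\le\sum_{u\ne v}f(A_{uv})(x'_u-x'_v)_+\qquad\text{for every }x'.$$
For $x'=th_\mu+x$ we have $x'_u-x'_v\le2t\sum_{A\ni u,\,A\not\ni v}\mu_A$. Thus $\hat f(x')\le2t\sum_A\mu_Af(A)\,|A|\,|e\setminus A|$. ∎

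**Probabilistic tools.** The letters $g,g',\gamma,\gamma'$ denote independent standard Gaussian vectors. Besides Chernoff bounds and Itô's formula, we use three standard facts.

- A convolution of log-concave functions is log-concave [15].
- The Gaussian Poincaré inequality states that $\operatorname{Var}\varphi(g)\le\mathbb E\|\nabla\varphi(g)\|^2$.
- Let $\xi_i$ be independent mean-zero Euclidean vectors with $\|\xi_i\|\le b$ and $\sum_i\mathbb E\|\xi_i\|^2\le s^2$. Then $\Pr[\|\sum_i\xi_i\|\ge t]\le2\exp(-t^2/(2s^2+2bt/3))$ [13]. Consequently, the largest norm among $O(\zeta^2)$ such sums has expectation $O(s\sqrt L+bL)$.

## 3 Method

The algorithm has two steps, a relaxation and a rounding procedure. We describe both and then introduce the random vector that explains why the rounding works.

### 3.1 A hypergraph-to-vector relaxation

Let $K=2^{11}\sqrt{\ln n}$ and $s_A(v)=2\cdot1_A(v)-1$. The variables are a vector $z_0$, vectors $z_v$ for $v\in V$, and vectors $\chi_{e,A}$ for $e\in\mathcal E$ and $A\subseteq e$:

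$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_e\sum_{A\subseteq e}f_e(A)\|\chi_{e,A}\|^2\\
\text{subject to}\quad&\langle\chi_{e,A},\chi_{e,A'}\rangle=0&&(A\ne A'),\\
&\textstyle z_0=\sum_A\chi_{e,A},\quad z_v=\sum_As_A(v)\chi_{e,A}&&(v\in e),\\
&\|z_v\|=\|z_0\|,\quad|\langle z_v,\chi_{e,A}\rangle|\le\|\chi_{e,A}\|^2&&(v\in V),\\
&\textstyle\sum_{u,v}\omega_u\omega_v\|z_u-z_v\|^2=K^2 .
\end{aligned}\tag{1}
$$

A set $S$ gives a one-dimensional solution. Choose $t$ with $8t^2\omega(S)\omega(\bar S)=K^2$. Put $z_0=t$, and put $z_v=t$ on $S$ and $z_v=-t$ elsewhere. Put $\chi_{e,A}=t$ if $A=S\cap e$ and $\chi_{e,A}=0$ otherwise. The optimum therefore satisfies
$$\mathrm{SDP}\le K^2\phi^*/4.\tag{2}$$
The valid constraint $\|z_0\|^2\le K^2/\min_{v\in V_+}\omega_v$ makes the feasible region compact. As is customary, we suppress the numerical error in solving the program.

Fix an optimal solution and put $h_v=\langle z_0,z_v\rangle/2$. Each hyperedge $e$ carries the cut measure $\mu=\mu^e$ given by $\mu_A=\|\chi_{e,A}\|^2$, and $\mathrm{SDP}=\sum_ec_{\mu^e}$. On $e$, the vector $h$ equals $h_\mu$ up to an additive constant, and $\|z_u-z_v\|^2=4d_\mu(u,v)$.

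### 3.2 From a projection to a set

Given $a\in\mathbb R^V$ that is not constant on $V_+$, put
$$q_v=\omega_v\sum_u\omega_u\operatorname{sgn}(a_v-a_u).$$
Let $\mathtt{Improve}(a)$ return a set minimizing $\operatorname{cut}(S)/|q(S)|$ subject to $q(S)\ne0$, and let $\psi_a$ be the minimum value. This is an improvement step in the style of Andersen and Lang [2]. It takes polynomial time, by searching over $t$ and minimizing the submodular functions $\operatorname{cut}(S)\pm t\,q(S)$.

> **Algorithm 1.**
> 1. Solve (1).
> 2. For each $j\in V_+$, run $\mathtt{Improve}$ on $a_v=\langle z_j,z_v\rangle/2$, unless this vector is constant on $V_+$.
> 3. Run $\mathtt{Improve}$ on the Gaussian projection $a_v=\langle g-g',z_v\rangle$.
> 4. Return the set of smallest conductance found.

Write $\operatorname{spread}(a)=\sum_{u,v}\omega_u\omega_v|a_u-a_v|$.

**Lemma 3.1.** *The set $\mathtt{Improve}(a)$ has conductance at most $\psi_a$. For all $x,\theta\in\mathbb R^V$,*
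$$\psi_a\Big(\operatorname{spread}(a)-2\sum_v\omega_v|x_v-a_v|\Big)\le\operatorname{TV}(\theta+x)+\operatorname{TV}(\theta-x).$$

*Proof.* Pairs inside $S$ cancel in $q(S)$, so $|q(S)|\le\omega(S)\omega(\bar S)$. This gives the first claim and shows that $q(V)=0$. Integrating over level sets gives $\psi_a|\langle q,x'\rangle|\le\operatorname{TV}(x')$ for every $x'$. The right side of the lemma is therefore at least $2\psi_a\langle q,x\rangle$. Finally, $2\langle q,a\rangle=\operatorname{spread}(a)$ and $|q_v|\le\omega_v$. ∎

It thus suffices to show that some vector close to $a$ is cheap once a multiple of $h$ is added. The algorithm never has to compute that vector.

### 3.3 Smoothed Gaussian projections

On the Euclidean space containing the solution of (1), define
$$Z(p)=\sum_{j\in V_+}e^{\langle p,z_j\rangle},\qquad F_0(p)=-\ln\mathbb E\,\frac1{Z(p+\gamma)},\qquad F(p)=\mathbb E\,F_0(p+\gamma').$$

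**Definition: smoothed projection.** The smoothed projection is the random vector
$$X_v=F(g+4z_v)-F(g'+4z_v),\qquad v\in V.$$

Call a vector $b$ *admissible* if $|\langle b,z_j\rangle|\le1$ for all $j\in V_+$. By (1), the vector $b_A=\chi_{e,A}/\mu_A$ is admissible whenever $\mu_A>0$. For $u,v\in e$ it follows that
$$z_u-z_v=\sum_A\mu_A\big(s_A(u)-s_A(v)\big)b_A=2d_\mu(u,v)\,b\quad\text{for some admissible }b.\tag{3}$$

**Lemma 3.2.** *At every point, and for all admissible $b,b'$:*

1. *$0\preceq\nabla^2F\preceq I$;*
2. *$|\partial_bF|\le1$, $\ \|\partial_b\nabla F\|\le1$, $\ \|\partial_b\partial_{b'}\nabla F\|\le2$, and $\|\partial_b\nabla^2F\|_{\mathrm{Frob}}\le2$.*

*Moreover, $\mathbb E\,|X_v-\langle g-g',z_v\rangle|\le2\sqrt{\ln n}$ for every $v\in V_+$.*

The proof is in Appendix A. The lemma says that $X$ is close to the projection used by the algorithm. Our main technical result says that $X$ is cheap on every hyperedge, whatever its splitting function.

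**Theorem 3.3.** *There is a number $\Theta=O(\lambda)$, depending only on $\zeta$, such that every hyperedge satisfies*
$$\mathbb E\,\hat f_e(\Theta h+X)\le O(\lambda)\,c_{\mu^e}.$$

The proof is in Appendix B.

## 4 Conductance Approximation

**Theorem 4.1.** *Let $\mathcal H$ have arbitrary submodular splitting functions and arbitrary nonnegative node weights. Algorithm 1 runs in time polynomial in $|V|$, $\sum_e2^{|e|}$ and the bit length of the data. With probability at least $1/2$, it returns a set $S$ with*
$$\phi(S)\le O\big(\lambda\sqrt{\log n}\big)\,\phi^*.$$

*Proof.* The runtime follows from §3.1 and §3.2. Call a pair $(u,v)$ *far* if $\|z_u-z_v\|>K/2$.

*Case 1: for some $j\in V_+$, the nodes that are not far from $j$ have total weight at least $1/2$.* Put $D_v=\|z_j-z_v\|^2$. The normalization in (1) says that the vectors $z_v$ have variance $K^2/2$ under $\omega$, so $\sum_v\omega_vD_v\ge K^2/2$. Hence
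$$\operatorname{spread}(D)\ge\tfrac12\big(K^2/2-K^2/4\big)=K^2/8 .$$
The vector $a_v=\langle z_j,z_v\rangle/2$ equals $-D/4$ up to a constant, so $\operatorname{spread}(a)\ge K^2/32$.

On a hyperedge, $h\pm a$ equals $\sum_A(\mu_A\pm\langle z_j,\chi_{e,A}\rangle)1_A$ up to a constant, and these coefficients are nonnegative. Therefore $\operatorname{TV}(h+a)+\operatorname{TV}(h-a)\le2\,\mathrm{SDP}$. Lemma 3.1 and (2) give $\psi_a\le16\phi^*$.

*Case 2: there is no such $j$.* The far pairs then have $\omega\otimes\omega$-weight at least $1/2$. Let $a_v=\langle g-g',z_v\rangle$. We apply Markov's inequality three times.

- For a far pair, $a_u-a_v$ is Gaussian with standard deviation at least $K/\sqrt2$. So $|a_u-a_v|\le K/8$ with probability at most $1/(4\sqrt\pi)<1/7$. Except with probability $2/7$, at least half of the far weight avoids this event, and then $\operatorname{spread}(a)\ge K/32$.
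- By Lemma 3.2, except with probability $1/8$ we have $2\sum_v\omega_v|X_v-a_v|\le32\sqrt{\ln n}=K/64$.
- The vectors $X$ and $-X$ have the same law. By Theorem 3.3, except with probability $1/16$ we have $\operatorname{TV}(\Theta h+X)+\operatorname{TV}(\Theta h-X)\le O(\lambda)\,\mathrm{SDP}$.

The three failure probabilities sum to less than $1/2$. If none of the failures occurs, Lemma 3.1 and (2) give $\psi_a\le O(\lambda)\,\mathrm{SDP}/K=O(\lambda K)\,\phi^*$. ∎

## 5 Directly Related Work

The $O(\sqrt{\log n})$ bound was proved for graphs in [3] and for directed graphs in [1]. It was extended to all-or-nothing hypergraph penalties in [11], to their directed version in [4, 8], and to polymatroidal penalties in [4]. Our vector $h$ plays the role of the reference-vector term in the directed metrics of [1]. For general submodular penalties, Svitkina and Fleischer [19] give an $O(\sqrt{|V|/\log|V|})$-approximation with value oracles. Li and Milenkovic [9] and Yoshida [21] give Cheeger-type guarantees, which lose a square root of the conductance.

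Several of our ingredients have earlier sources.

- Program (1) is a homogeneous form of the basic constraint satisfaction relaxation [16], with additional sign constraints.
- The use of Gaussian concentration against an entropy of $\ln n$ comes from [3].
- The function $F_0$ is a soft version of inf-convolution regularization [7].
- Comparing random vectors through the signs of mixed second derivatives is the idea behind Slepian's and Kahane's inequalities [6].
- Razborov's bound on submodular complexity measures [18] is an early instance of a few cheap sets making their Boolean combinations cheap. It requires the complements of those sets to be cheap as well. Lemma B.2 avoids this requirement by adding a multiple of the height.

## 6 Generalization to Hypergraph Gadgets

Theorem 4.1 also applies to large hyperedges that have a compact description. A *hypergraph gadget* for $f_e$ is a submodular hypergraph on $e$ and some private auxiliary nodes. We require that $f_e(A)$ be its smallest cut value among the sets that meet $e$ in $A$.

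**Corollary 6.1.** *Suppose every splitting function is given by a hypergraph gadget whose hyperedges have at most $\zeta$ nodes. Then the guarantee of Theorem 4.1 holds with this value of $\zeta$, in time polynomial in the size of the gadgets and their tables. The approximation factor does not depend on the sizes of the original hyperedges or on the number of auxiliary nodes.*

*Proof.* As in [10], substitute the gadgets and give the auxiliary nodes weight zero. Every set $T$ in the new hypergraph has conductance at least $\phi(T\cap V)$, with equality for the best placement of the auxiliary nodes. The value of $n$ is unchanged. ∎

## 7 Discussion

Directed submodular hyperedges can be a factor $\Omega(\zeta)$ away from every graph gadget. Their conductance can still be approximated within the ratio known for graphs times $O(\sqrt{\log\zeta\,\log\log\zeta})$. We do not know whether any dependence on $\zeta$ is necessary, and we do not claim that this factor is optimal.

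The algorithm is global and solves a large semidefinite program, so it is not a practical replacement for the strongly local diffusions of [10]. It would be useful to obtain a similar guarantee from a small number of calls to $\mathtt{Improve}$ alone.

## A Proof of Lemma 3.2

**Part 1.** The function $\ell=\ln Z$ is convex. So $e^{-F_0}$ is a convolution of log-concave functions, and $F_0$ is convex. Up to an additive constant,
$$F_0(p)-\tfrac12\|p\|^2=-\ln\int e^{\langle p,y\rangle-\ell(y)-\|y\|^2/2}\,dy,$$
which is concave. Thus $0\preceq\nabla^2F_0\preceq I$, and averaging gives the same for $F$.

**Part 2.** The derivatives $\partial_b\ell$ and $\partial_b\partial_{b'}\ell$ are a mean and a covariance of variables with values in $[-1,1]$. Both are therefore bounded by one in absolute value. Let $\mathbb E_*$ denote expectation over $\gamma$, reweighted in proportion to $e^{-\ell(p+\gamma)}$. Then
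$$\partial_bF_0=\mathbb E_*\partial_b\ell,\qquad\partial_b\partial_{b'}F_0=\mathbb E_*\partial_b\partial_{b'}\ell-\operatorname{Cov}_*(\partial_b\ell,\partial_{b'}\ell).$$
So $|\partial_bF_0|\le1$ and $|\partial_b\partial_{b'}F_0|\le2$.

For bounded $\varphi$, the function $\mathbb E\,\varphi(p+\gamma)$ has gradient $\mathbb E[\gamma\,\varphi(p+\gamma)]$ and Hessian $\mathbb E[(\gamma\gamma^{\mathsf T}-I)\varphi(p+\gamma)]$. By Bessel's inequality, the gradient has norm at most $\|\varphi\|_\infty$ and the Hessian has Frobenius norm at most $\sqrt2\|\varphi\|_\infty$. Apply this to $\varphi=\partial_bF_0$ and to $\varphi=\partial_b\partial_{b'}F_0$.

**Closeness to the projection.** Fix $v\in V_+$, and let $\Pi(p)=e^{\langle p,z_v\rangle}/Z(p)\le1$. Shifting the Gaussian by $z_v$ gives
$$D(p):=F_0(p)-\langle p,z_v\rangle+\tfrac12\|z_v\|^2=-\ln\mathbb E\,\Pi(p+\gamma-z_v)\ge0 .$$
Since $D\ge0$ and $\nabla^2D\preceq I$, we have $\|\nabla D\|^2\le2D$.

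All the vectors $z_j$ have the same norm, so $\langle z_v,z_j-z_v\rangle=-\frac12\|z_j-z_v\|^2$. Two applications of Jensen's inequality give
$$\mathbb E\,D(g+\gamma'+4z_v)\le\ln\sum_{j\in V_+}\mathbb E\,e^{\langle3z_v+g+\gamma+\gamma',\,z_j-z_v\rangle}=\ln n .$$
Hence $\mathbb E\|\nabla F(g+4z_v)-z_v\|^2\le2\ln n$. By the Poincaré inequality, $R(g)=F(g+4z_v)-\langle g,z_v\rangle$ has variance at most $2\ln n$. The claim follows because $X_v-\langle g-g',z_v\rangle=R(g)-R(g')$. ∎

## B Proof of Theorem 3.3

Fix a hyperedge $e$, and write $f=f_e$ and $\mu=\mu^e$. Put
$$m=L^4,\qquad r(t)=\min\{t,\sqrt t\}.$$
The function $r$ is 1-Lipschitz on $[0,\infty)$. Call a cut measure *coarse* if all its weights are multiples of $1/m$.

The proof uses two lemmas. The first replaces $\mu$ by a coarse measure, up to a small remainder.

**Lemma B.1.** *Fix a point $p$ and let $w_v=\nabla F(p+4z_v)$. There are a random coarse cut measure $\nu$, random vectors $W_v$ and a random number $\xi\ge0$ such that $\mathbb E\nu=\mu$, $\ \mathbb EW_v=w_v$, $\ \mathbb E\xi=O(1/L)$, and always*
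$$\|W_u-W_v\|\le8\big(r(d_\nu(u,v))+\xi\,d_\mu(u,v)\big)\qquad(u,v\in e).$$

The second is the one-sided comparison inequality.

**Lemma B.2.** *There is an absolute constant $C$ with the following property. Let $\nu$ be a coarse cut measure and let $\eta$ be any cut measure. Suppose that*
$$\|W_u-W_v\|\le r(d_\nu(u,v))+d_\eta(u,v)\qquad(u,v\in e).$$
*Then, on a suitable probability space, $(\langle\gamma,W_v\rangle)_{v\in e}=x+x'$ with*
$$\mathbb E\,\hat f\big(C\lambda(h_\nu+Lh_\eta)+x\big)\le O(\lambda)(c_\nu+Lc_\eta),\qquad\mathbb E|x'_u-x'_v|\le\zeta^2e^{-2L}d_{\nu+\eta}(u,v).$$

**Proof of Theorem 3.3.** We may replace $h$ by $h_\mu$. Gaussian tails could make the expected value of $\hat f$ arbitrarily large, so we first pass to the convex minorant
$$\tilde f(x)=\inf_{x'}\big\{\hat f(x-x')+8\zeta^2c_\mu\operatorname{Lip}_\mu(x')\big\},$$
where $x'$ ranges over vectors with finite Lipschitz constant.

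By (3) and Lemma 3.2, we always have $\operatorname{Lip}_\mu(X)\le16$. We claim that for every $\Theta_0\ge16$,
$$\hat f\big((\Theta_0+1)h_\mu+X\big)\le\tilde f(\Theta_0h_\mu+X)+(\Theta_0+1)c_\mu.\tag{4}$$
Take any $x'$ and let $t=\operatorname{Lip}_\mu(x')$. If $t\le1$, subadditivity and Lemma 2.1 bound the left side by $\hat f(\Theta_0h_\mu+X-x')+t\zeta^2c_\mu/2+c_\mu$. If $t>1$, Lemma 2.1 applied to $X$ bounds it by $8\zeta^2c_\mu+(\Theta_0+1)c_\mu$. This proves (4).

Next we use the Maurey–Pisier rotation [14]. Let $g_\theta=g\sin\theta+g'\cos\theta$. Its derivative $\dot g_\theta$ is a standard Gaussian independent of $g_\theta$, and
$$X_v=\int_0^{\pi/2}\langle\dot g_\theta,\nabla F(g_\theta+4z_v)\rangle\,d\theta .$$
By (4) and the convexity of $\tilde f$, it suffices to find $\Theta_0=O(\lambda)$ such that, for every fixed $p$,
$$\mathbb E\,\tilde f\big(\Theta_0h_\mu+\tfrac\pi2\langle\gamma,w\rangle\big)\le O(\lambda)c_\mu.\tag{5}$$
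Here $\langle\gamma,w\rangle$ is the vector with entries $\langle\gamma,\nabla F(p+4z_v)\rangle$.

Draw $(\nu,W,\xi)$ from Lemma B.1, independently of $\gamma$, and put $H=4\pi C\lambda(h_\nu+L\xi h_\mu)$. Conditionally on this draw, apply Lemma B.2 to the vectors $W_v/8$ with $\eta=\xi\mu$. Summing its error bound over pairs gives
$$\mathbb E\operatorname{Lip}_\mu(x')\le\zeta^4e^{-2L}(1+\mathbb E\xi)=O(\zeta^{-2}).$$
Therefore
$$\mathbb E\,\tilde f\big(H+\tfrac\pi2\langle\gamma,W\rangle\big)\le O(\lambda)\,\mathbb E[c_\nu+L\xi c_\mu]+O(c_\mu)=O(\lambda)c_\mu .$$
By Jensen's inequality, we may replace $W$ by $w$ and $H$ by $\mathbb EH=4\pi C\lambda(1+L\,\mathbb E\xi)h_\mu$. The coefficient of $h_\mu$ is $O(\lambda)$, uniformly in $p$ and $e$. Raising it to a common value $\Theta_0=O(\lambda)$ costs at most $\Theta_0c_\mu$. This proves (5), and the theorem holds with $\Theta=\Theta_0+1$. ∎

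### B.1 Proof of Lemma B.1

Round each $\mu_A$ independently to one of the two neighboring multiples $\nu_A$ of $1/m$, so that $\mathbb E\nu_A=\mu_A$. Then $|\nu_A-\mu_A|\le1/m$ and $\operatorname{Var}\nu_A\le\mu_A/m$. Sums below range over the sets with $\mu_A>0$. With $M_v=\nabla^2F(p+4z_v)$, define
$$W_v=w_v+4\sum_A(\nu_A-\mu_A)\,s_A(v)\,M_vb_A .$$
Clearly $\mathbb EW_v=w_v$.

Fix $u,v\in e$, and abbreviate $d=d_\mu(u,v)$ and $d'=d_\nu(u,v)$. If $d=0$ then $W_u=W_v$, so assume $d>0$. We have $W_u-W_v=w_u-w_v+P+Q$, where
$$P=4\sum_A(\nu_A-\mu_A)\big(s_A(u)-s_A(v)\big)M_vb_A,\qquad Q=4\sum_A(\nu_A-\mu_A)\,s_A(u)\,(M_u-M_v)b_A .$$

**The term $Q$.** By (3) and Lemma 3.2, $\|(M_u-M_v)b_A\|\le16d$ and $\|M_u-M_v\|_{\mathrm{Frob}}\le16d$. The vectors $\sqrt{\mu_A}\,b_A$ are orthonormal, so
$$\sum_A\mu_A\|(M_u-M_v)b_A\|^2\le(16d)^2 .$$
Thus $Q/d$ is a sum of independent mean-zero vectors, each of norm $O(1/m)$, with total variance $O(1/m)$.

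**Pairs with $d\ge1/L$.** The summands of $P$ and of $d'-d$ have size $O(1/m)$ and total variance $O(d/m)$. For $P/d$ and $(d'-d)/d$, both parameters are therefore $O(L/m)$. The two parts of Lemma 3.2 give
$$\|w_u-w_v\|\le8r(d)\le8r(d')+8|d'-d| .$$

**Pairs with $d<1/L$.** By (3),
$$w_u-w_v+P=\big(w_u-w_v-4M_v(z_u-z_v)\big)+4\sum_A\nu_A\big(s_A(u)-s_A(v)\big)M_vb_A .$$
By Taylor's theorem and Lemma 3.2, the first term has norm at most $64d^2\le64d/L$. The second has norm at most $8d'\le8r(d')+8(d'-1)_+$.

For $t\ge0$ we have $(t-1)_+\le e^{-m}(e^{mt}-1)$. Independence gives $\mathbb Ee^{md'}\le e^{2md}$. Since $d\le1/4$, it follows that
$$\mathbb E(d'-1)_+\le2md\,e^{-m/2}.$$

**Conclusion.** The claimed inequality holds with
$$\xi=\frac8L+\max_{d>0}\frac{\|Q\|}d+\max_{d\ge1/L}\frac{\|P\|+|d'-d|}d+\max_{0<d<1/L}\frac{(d'-1)_+}d,$$
where the maxima range over pairs in $e$ and an empty maximum is zero. By the vector Bernstein bound of §2, the first two maxima have expectation $O(L/\sqrt m+L^2/m)=O(1/L)$. The last has expectation at most $2\zeta^2me^{-m/2}=O(1/L)$. ∎

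### B.2 Proof of Lemma B.2

In this proof, $d$, $h$ and $c$ denote the distance, height and cost of $\nu+\eta$. Put
$$\kappa=\sqrt{L/\ln L},\qquad\Lambda=512L/\kappa=512\lambda .$$
The statement depends on $\eta$ only through $(d_\eta,h_\eta,c_\eta)$, which has at most $\binom\zeta2+\zeta+1\le\zeta^2$ coordinates. By Carathéodory's theorem, we may assume that $\eta$ is supported on at most $\zeta^2$ sets.

**Step 1: nonnegative noise.** We split $\nu+\eta$ into pieces. Piece $i$ has a set $A_i$, a weight $\beta_i$ and a ratio $R_i$.

- Split $\nu$ into pieces of weight $1/(32mL)$, each with $R_i=32mL$.
- Split each positive $\eta_A$ into $64L$ equal pieces, each with $R_i=8\zeta^2$.

Let the $U_i$ be independent and uniform on $[0,1]$. Define
$$\alpha_i=\frac{\beta_i}{\max\{U_i,1/R_i\}},\qquad\tau_i=\alpha_i(\alpha_i-\beta_i)\,1[\alpha_i<R_i\beta_i],$$
$$Y=\sum_i\alpha_i1_{A_i},\qquad\Gamma_{uv}=\sum_i\tau_i\,\delta_{A_i}(u,v).$$
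Then $\mathbb E\alpha_i=\beta_i(1+\ln R_i)$. With $\ell_1=1+\ln(32mL)=O(\ln L)$ and $\ell_2=1+\ln(8\zeta^2)\le L$, we have
$$\mathbb EY=\ell_1h_\nu+\ell_2h_\eta,\qquad\mathbb E\hat f(Y)\le\ell_1c_\nu+\ell_2c_\eta.\tag{6}$$

Call $\alpha$ *good* if $\|W_u-W_v\|^2\le1024L\,\Gamma_{uv}$ for all pairs, and *bad* otherwise. We claim that
$$\Pr[\alpha\text{ is bad}]\le\zeta^2e^{-L}.\tag{7}$$
Suppose $2\beta_i\le t\le R_i\beta_i/2$. Then the event $t\le\alpha_i<R_i\beta_i$ has probability at least $\beta_i/(2t)$, and it implies $\tau_i\ge t^2/2$. Call this event a *success*. Fix a pair $u,v$ and consider only the pieces that separate it. Write $d_\nu$ and $d_\eta$ for its two distances.

- If $d_\nu>0$, then $d_\nu\ge1/m$, and $t=\min\{d_\nu,1\}/(16L)$ is in range for every piece of $\nu$. The expected number of successes is at least $d_\nu/(2t)\ge8L$. By a Chernoff bound, except with probability $e^{-L}$ there are at least $d_\nu/(4t)$ successes. They contribute at least $r(d_\nu)^2/(128L)$ to $\Gamma_{uv}$.
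- If $d_\eta>0$, take $t=d_\eta/(32L)$. The separating sets with $\eta_A\ge d_\eta/(2\zeta^2)$ have total weight at least $d_\eta/2$, and $t$ is in range for all their pieces. The expected number of successes is at least $8L$. Except with probability $e^{-L}$, there are at least $4L$ of them. They contribute at least $d_\eta^2/(512L)$.

Together these give $\Gamma_{uv}\ge(r(d_\nu)+d_\eta)^2/(1024L)$. A union bound over pairs proves (7).

**Step 2: slack controls curvature.** Let $\Phi$ be the convolution of $\hat f$ with a centered isotropic Gaussian of small variance, and put $\varepsilon=\Phi(0)$. Then $\hat f\le\Phi\le\hat f+\varepsilon$ and $\nabla\Phi\in\mathcal B(f)$. We will let the variance, and hence $\varepsilon$, tend to zero.

The function $\Phi$ is smooth, submodular on $\mathbb R^e$, and invariant under adding constants. Its Hessian is therefore a graph Laplacian with weights $G_{uv}=-\partial_u\partial_v\Phi\ge0$. We claim that for every fixed $x\in\mathbb R^e$, with derivatives evaluated at $x+\kappa Y$,
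$$\kappa\,\mathbb E\sum_{u<v}G_{uv}\Gamma_{uv}\le c-\mathbb E\langle\nabla\Phi,h\rangle.\tag{8}$$

Fix all amplitudes except $\alpha_i$, and consider the slack
$$\sigma(\alpha_i)=f(A_i)-\langle\nabla\Phi,1_{A_i}\rangle .$$
It is nonnegative, and $-\sigma'=\kappa\sum_{u<v}G_{uv}\delta_{A_i}(u,v)$. On $[\beta_i,R_i\beta_i)$, the variable $\alpha_i$ has distribution function $1-\beta_i/s$ and density $\beta_i/s^2$. Dropping the nonnegative term $\sigma(R_i\beta_i)$ gives
$$\beta_i\,\mathbb E\sigma(\alpha_i)\ \ge\ \beta_i\int_{\beta_i}^{R_i\beta_i}\Big(1-\frac{\beta_i}s\Big)\big(-\sigma'(s)\big)\,ds\ =\ \mathbb E\big[-\tau_i\,\sigma'(\alpha_i)\big].$$
Averaging over the other amplitudes and summing over $i$ proves (8). No value $f(e\setminus A_i)$ has been used.

**Step 3: growing the projection.** Let $B_t$ be a standard Brownian motion, independent of $\alpha$, in the space of the vectors $W_v$. Let $T$ be the first time that
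$$|\langle B_t,W_u-W_v\rangle|=2\sqrt L\,d(u,v)$$
for some pair with $d(u,v)>0$. Since $\|W_u-W_v\|\le d(u,v)$, we have $\Pr[T<1]\le\zeta^2e^{-2L}$. Set
$$x(t)=\big(\langle B_{t\wedge T},W_v\rangle\big)_{v\in e},\qquad\gamma=B_1,\qquad x=x(1),\qquad x'=\langle\gamma,W\rangle-x .$$
The bound on $x'$ follows from the strong Markov property.

Consider the process
$$N_t=\Lambda(1+t)h+\kappa Y+x(t),\qquad0\le t\le1,$$
and let $y_t=\nabla\Phi(N_t)$. Itô's formula gives
$$\mathbb E\big[\Phi(N_1)-\Phi(N_0)\mid\alpha\big]=\Lambda\int_0^1\mathbb E\big[\langle y_t,h\rangle\mid\alpha\big]\,dt+I(\alpha),\tag{9}$$
where
$$I(\alpha)=\frac12\,\mathbb E\Big[\int_0^{1\wedge T}\sum_{u<v}G_{uv}(N_t)\|W_u-W_v\|^2\,dt\ \Big|\ \alpha\Big].$$
The vector $x(t)$ is independent of $\alpha$, so (8) applies at each time. By the definition of good,
$$\mathbb E\big[I(\alpha)1_{\rm good}\big]\le512L\int_0^1\mathbb E\sum_{u<v}G_{uv}(N_t)\Gamma_{uv}\,dt\le\Lambda\int_0^1\big(c-\mathbb E\langle y_t,h\rangle\big)\,dt .$$
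When we substitute this into the expectation of (9), the terms $\langle y_t,h\rangle$ cancel. What remains is
$$\mathbb E\Phi(N_1)\le\mathbb E\Phi(N_0)+\Lambda c+\mathbb E\big[I(\alpha)1_{\rm bad}\big].\tag{10}$$

**Step 4: the bad event.** Let $R=32L^5+8\zeta^2$, which bounds every $R_i$, and let $\Xi=\Lambda(\zeta^2+R)c$. The vector $x(t)$ has Lipschitz constant at most $2\sqrt L\le\Lambda/2$ with respect to $d$. Also $\hat f(Y)\le Rc$ and $\kappa\le\Lambda$. Lemma 2.1 therefore gives
$$\hat f(N_t-\Lambda h/2)\le\Xi\qquad\text{always}.$$
In particular, $\Phi(N_1)\le2\Xi+\varepsilon$.

By convexity, $\langle y_t,N_t\rangle\ge\Phi(N_t)-\Phi(0)\ge-\varepsilon$. Since $y_t\in\mathcal B(f)$,
$$\tfrac\Lambda2\langle y_t,h\rangle=\langle y_t,N_t\rangle-\langle y_t,N_t-\Lambda h/2\rangle\ge-\varepsilon-\Xi .$$
As $\Phi(N_0)\ge0$, equation (9) shows that $I(\alpha)\le4\Xi+3\varepsilon$ for every $\alpha$. By (7) and $e^L\ge\zeta^8$, the last term of (10) is at most $O(\Lambda c)+3\varepsilon$.

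**Step 5: conclusion.** Use (6) to bound $\mathbb E\Phi(N_0)$ in (10), and let $\varepsilon\to0$. This gives
$$\mathbb E\hat f(2\Lambda h+\kappa Y+x)\le O(\Lambda c)+\kappa(\ell_1c_\nu+\ell_2c_\eta)=O(\lambda)(c_\nu+Lc_\eta).$$
Since $Y$ is independent of $x$, Jensen's inequality lets us replace $Y$ by $\mathbb EY$. The coefficient of $h_\nu$ is then $2\Lambda+\kappa\ell_1=O(\lambda)$, and that of $h_\eta$ is $2\Lambda+\kappa\ell_2=O(\lambda L)$. For a large enough absolute constant $C$, we can raise these coefficients to $C\lambda$ and $C\lambda L$ at an additional cost of at most $C\lambda(c_\nu+Lc_\eta)$. ∎
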